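# Rounds and Bits in Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction are needed to minimise a convex risk when each of $n$ machines holds one random loss function and sends $b\gtrsim\log n$ bits per round. For bounded convex losses in a fixed dimension $d\ge3$, we prove that the minimax excess risk after $r$ rounds is, up to logarithmic factors,
$$n^{-1/2}+(nb)^{-\left(1-\left(\frac{d-1}{d+1}\right)^r\right)}.$$
With messages of polylogarithmic length, exactly $\lceil\log 2/\log\frac{d+1}{d-1}\rceil\simeq0.35\,d$ rounds are therefore necessary and sufficient to reach the centralised rate. For Lipschitz convex losses we determine the one-round rate, $n^{-1/2}+(nb)^{-2/d}$, and show that at least $d/4$ rounds are still needed. The lower bounds place no restriction on what the machines compute.

## 1 Introduction

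In distributed learning, the data are held by many machines, and a server must select a hypothesis from the short messages that they send. The cost of a protocol is measured by the length of these messages and by the number of rounds in which they are collected. Rounds are often the scarcer resource, since each one requires waiting for all the machines.

The communication cost of convex optimisation was first studied by Tsitsiklis and Luo (1987), with no limit on the number of rounds. In that regime short messages suffice. For instance, cutting-plane methods can be run with statistical queries, even for losses that are only convex and bounded (Feldman et al., 2017). In dimension $d$, they reach accuracy $n^{-1/2}$ after a number of rounds of order $d\log n$.

At the other extreme are one-round protocols. Averaging local minimisers works for smooth and strongly convex problems with large local samples (Zhang et al., 2013). Salehkaleybar et al. (2021) obtained near-optimal protocols in a smooth setting by letting different machines report at different resolutions. For Lipschitz losses, Sharifnassab et al. (2024) showed that $n$ machines sending $b$ bits each can reach an excess risk of about $(nb)^{-1/d}+n^{-1/2}$, and that this is essentially optimal without convexity.

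Less is known between these extremes. Smith et al. (2017) asked how much interaction convex learning requires under local privacy. Dagan and Feldman (2020) proved that one round is insufficient in high dimension, under either privacy or communication constraints, and left the case of a few rounds open. Their reduction to statistical queries loses a factor exponential in $b$, so it cannot identify polynomial rates once a message can hold a few real numbers. Existing multi-round lower bounds concern restricted algorithms (Arjevani and Shamir, 2015), local oracles (Duchi et al., 2018), or exact linear programming (Assadi et al., 2019).

### 1.1 Our contributions

We consider the following questions in fixed dimension, for arbitrary protocols with short messages. *What is the smallest excess risk attainable in $r$ rounds? How many rounds are needed to match the centralised rate?*

For bounded convex losses we answer both (Theorem 6). The exponent of $nb$ in the minimax risk is
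$$\beta_r=1-\theta^r,\qquad\theta=\frac{d-1}{d+1}.$$
In particular, the number of rounds needed does not grow with $n$, but it grows linearly with $d$. To our knowledge, neither the upper nor the lower bound was known, even for $r=1$.

For Lipschitz convex losses, we improve the one-round exponent from $1/d$ to $2/d$ and prove that this is optimal. We also show that no $r$-round protocol beats the exponent $2r/d$ (Theorem 9). For this class and $r\ge2$ our bounds do not match in general, although they determine the number of rounds within a constant factor.

Our constants depend on $d$, so we make no claim about the high-dimensional regime.

## 2 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be a convex body, with $d\ge3$. Machine $i\in\{1,\dots,n\}$ holds a convex loss $f_i:\mathcal W\to\mathbb R$, which may be the average loss on its local dataset. The $f_i$ are i.i.d. with unknown law. We write
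$$F(x)=\mathbb E[f_1(x)],\qquad F^\star=\inf_{\mathcal W}F.$$

In each of $r$ rounds, all the machines simultaneously send $b$ bits each. A message may depend on the sender's loss, on all the messages of earlier rounds, and on shared or private randomness. The server then outputs $\hat x\in\mathcal W$, whose excess risk is $\mathbb E[F(\hat x)]-F^\star$.

We denote by $\mathcal R^{\rm bd}_r(n,b)$ the minimax excess risk for convex losses with values in $[0,1]$, on the worst body $\mathcal W$. The body is known to the protocol. We denote by $\mathcal R^{\rm Lip}_r(n,b)$ the minimax excess risk for convex $1$-Lipschitz losses on the unit ball.

Both risks are at least $c/\sqrt n$, even with unlimited communication. This is the usual two-point bound, applied to the losses $(1\pm x_1)/2$ with a sign whose bias is of order $n^{-1/2}$.

### 2.1 Further notation and conventions

We write $\mathbb B$ for the closed Euclidean unit ball, $\|\cdot\|$ for its norm, and $L=\log n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, on $r$, and on the radius $R$ when one is present. In upper bounds we assume that $n$ is large, since the remaining cases follow by enlarging $C$.

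For a symmetric convex body $A$, the polar body is $A^\circ$ and the associated norm is $\|\cdot\|_A$. For an ellipsoid $E$, we write $\lambda E$ for its dilation about its centre. We use John's theorem: every convex body in $\mathbb R^q$ contains an ellipsoid $E$ such that the body lies in $qE$, and in $\sqrt q\,E$ if it is symmetric.

## 3 General framework

### 3.1 Upper bounds based on chains of cells

A machine cannot describe a convex set accurately in $b$ bits. We therefore split the complement of the set into simple cells at finer and finer scales, and let the machine send a few of them at random. This combines chaining (Dudley, 1967) with multilevel sampling (Giles, 2008; Salehkaleybar et al., 2021). The cells are adapted to the set, so there are far fewer of them than in a grid.

**Definition 1 (Chain of cells).** Let $R\ge1$ and let $S\subseteq R\mathbb B\subset\mathbb R^q$ be non-empty, compact and convex. A chain of depth $K$ for $S$ is a finite family of disjoint subsets of $\mathbb R^q\setminus S$, called cells, each with a level in $\{0,\dots,K\}$, such that:

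1. for each $k\le K$, every $x\in R\mathbb B$ with $\operatorname{dist}(x,S)\ge2^{-k}$ lies in a cell of level at most $k$;
2. $\operatorname{dist}(\cdot,S)\le2^{1-k}$ on every cell of level $k\ge1$.

**Lemma 2.** *Every such $S$ has a chain of depth $K$ with at most $C2^{k(q-1)/2}$ cells of level $k$. Each cell can be described with $C(K+1)$ bits, in a code that does not depend on $S$.*

**Proof sketch.** We cover the complement of $S$ by ellipsoids, each meeting a bounded number of the others, and take set differences. At level $k$, the ellipsoids have total volume $O(2^{-k})$ and their polars have total volume $O(2^{kq})$. The Cauchy–Schwarz inequality then bounds their number. The full proof is in Appendix A.1. ∎

The exponent $(q-1)/2$ is that of polytope approximation (Dudley, 1974). The covering uses the regions of Macbeath (1952), as in Ewald et al. (1970) and Arya et al. (2017). Counting through the product of primal and polar volumes is an idea of Arya et al. (2012).

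**Lemma 3.** *Suppose that each machine holds a chain as in Lemma 2, of depth $K\le CL$, and that $b\ge C'L$ with $C'$ large enough. Let $\mathcal X$ be a set of at most $n^C$ points. For each cell $Q$ of level $k$ and each $x\in\mathcal X$, let $a_Q(x)\in[0,h_k]$ be computable from the description of $Q$. Define*
$$\mu_k(x)=\frac1n\sum_{i=1}^n\ \sum_{Q\text{ of level }k\text{ in chain }i}a_Q(x),\qquad\nu_k=\frac{L^3\,2^{k(q-1)/2}}{nb}.$$
*In one round, with $b/2$ bits per machine, the server obtains estimates such that, with probability at least $1-1/n$,*
$$|\hat\mu_k(x)-\mu_k(x)|\le C\Big(\sqrt{\nu_kh_k\mu_k(x)}+\nu_kh_k\Big)\qquad\text{for all }k\le K,\ x\in\mathcal X.$$

**Proof.** Pad each chain with empty cells, so that level $k$ has exactly $N_k=\lceil C2^{k(q-1)/2}\rceil$ cells. Each machine repeats the following $m\ge cb/L$ times: it draws a uniform level, draws a uniform cell of that level, and sends both.

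A sampled cell $Q$ of level $k$ contributes $(K+1)N_ka_Q(x)/(nm)$ to $\hat\mu_k(x)$. Given the chains, $\hat\mu_k(x)$ has mean $\mu_k(x)$ and is a sum of independent variables in $[0,C\nu_kh_k/L]$. Bernstein's inequality and a union bound give the claim. ∎

### 3.2 Lower bounds based on a hidden path

Our hard instances hide a path in a tree, in such a way that each round reveals only one more step. They combine pointer chasing (Nisan and Wigderson, 1993) with the hide-and-seek problem of Shamir (2014). In addition, the nodes on the path are rarely observed, while the other nodes are observed often and carry only noise.

For $\xi\in[-\frac12,\frac12]^q$, let $\sigma_\xi$ be the product law on $\{\pm1\}^q$ with mean $\xi$.

**Definition 4 (Hidden path).** Let $\Xi_1,\dots,\Xi_r\subset[-\frac12,\frac12]^q$ have cardinalities $Y_1,\dots,Y_r$, and let $\Xi_{r+1}=\{\pm e_1/2\}$. Let $p_0=1$ and $p_1,\dots,p_r\in(0,\frac12]$. The nodes of depth $j\le r$ are the elements of $\Xi_1\times\dots\times\Xi_j$.

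Draw $\xi_j\in\Xi_j$ uniformly and independently, and set $v_j=(\xi_1,\dots,\xi_j)$. Given these variables, each machine observes an independent copy of $Z=(Z_v)_v$, whose coordinates are independent and distributed as follows:

- on the path, $Z_{v_j}$ is drawn from $\sigma_{\xi_{j+1}}$ with probability $p_j$, and is blank otherwise;
- off the path, $Z_v$ is drawn from $\sigma_0$ with probability $1/2$, and is blank otherwise.

**Lemma 5.** *There is $c_0=c_0(q,r)>0$ such that the following holds. Suppose that*
$$\frac{nb\,p_j}{Y_j}\le c_0\quad(1\le j\le r),\qquad\frac{nb}{Y_jY_{j+1}}\le c_0\quad(1\le j<r).\tag{1}$$
*Then no $r$-round protocol guesses $\xi_{r+1}$ with probability above $3/4$, even if the server is given $\xi_1,\dots,\xi_r$ after the last round.*

**Proof sketch.** Before round $j$, the node $v_j$ is still hidden among its $Y_j$ siblings. It therefore receives about $nb/Y_j$ bits in that round, and only a fraction $p_j$ of these is informative about $\xi_{j+1}$. The deeper nodes of the path receive about $nb/(Y_jY_{j+1})$ bits. The full proof is in Appendix A.2. ∎

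We place the tree in $\mathbb R^q$, for $q\le d$, as follows. Fix $\Gamma\ge2\sqrt d$ and scales $s_0=1/\sqrt d$ and $s_j\le s_{j-1}/2$. For $j\le r$, let $\Xi_j$ be a grid of spacing $4\Gamma s_j/s_{j-1}$, with
$$Y_j\ge\big(s_{j-1}/(4\Gamma s_j)\big)^q.\tag{2}$$
A node $v=(\eta_1,\dots,\eta_j)$ has centre $c_v=\sum_{l\le j}s_{l-1}\eta_l$. Along the path we write $c_j=\sum_{l\le j}s_{l-1}\xi_l$, for $0\le j\le r+1$. Three facts will be used.

- **(G1)** $\|c_{r+1}-c_j\|\le\sqrt d\,s_j$, by summing a geometric series.
- **(G2)** Distinct nodes of depth $j$ have centres at least $4\Gamma s_j$ apart. This holds for siblings by construction. For other pairs, induction gives a distance of at least $(4\Gamma-2\sqrt d)s_{j-1}\ge4\Gamma s_j$.
- **(G3)** Under (1), any estimate of $c_{r+1}$ has error at least $s_r/2$ with probability at least $1/4$. Otherwise, rounding it to the nearer of $c_r\pm s_re_1/2$ would contradict Lemma 5.

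## 4 The minimax rate for bounded losses

We now state the main result.

**Theorem 6.** *Fix $d\ge3$ and $r\ge1$. For all $n\ge2$ and $b\ge C\log n$,*
$$c\Big(n^{-1/2}+(nb)^{-\beta_r}\Big)\le\mathcal R^{\rm bd}_r(n,b)\le C\left(\sqrt{\frac{\log n}{n}}+\Big(\frac{\log^5n}{nb}\Big)^{\beta_r}\right).$$
*The lower bound holds for every $b\ge1$.*

### 4.1 Upper bound

Fix $x^\star\in\mathcal W$ with $F(x^\star)\le F^\star+1/n$. A bounded convex risk can rise arbitrarily steeply next to $x^\star$. We therefore do not look for a neighbourhood of $x^\star$ on which the risk is small, and maintain a weaker object.

**Definition 7 (Window).** An ellipsoid $E\subseteq\mathcal W$ is a $(t,R)$-window if $F\le F^\star+t$ on $E$ and $x^\star\in RE$.

**Proposition 8.** *Suppose that a $(t,R)$-window is known, with $t\le1\le R$. Let $\delta\le1/(2\sqrt d)$ satisfy*
$$\delta t\ge\sqrt{L/n},\qquad\delta^{(d+1)/2}\,t\ge L^5/(nb).\tag{3}$$
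*Then one round produces a $(C\delta t,C)$-window with probability at least $1-C/n$.*

**Proof sketch.** Each machine subtracts its tangent plane at the centre of the window. It then sends cells from a chain for a random sublevel set of the remainder. At a near-optimal point, level $k$ is hit with probability $O(2^{-k}t)$, which keeps its variance small. Truncating the chain underestimates the risk, but this is repaired by moving a distance $O(\delta)$ towards the centre. The full proof is in Appendix B. ∎

**Proof of the upper bound in Theorem 6.** Let
$$M=\min\big\{nb/L^5,\ (n/L)^{1/(2\beta_r)}\big\},\qquad\tau_j=M^{\theta^j-1},\qquad\delta_j=\tau_j/\tau_{j-1}.$$
Since $1-\theta=2/(d+1)$, we have $\delta_j^{(d+1)/2}\tau_{j-1}=1/M$. Moreover, $\delta_j\tau_{j-1}\ge\tau_r\ge\sqrt{L/n}$. So (3) holds for $\delta=\delta_j$ and any $t\ge\tau_{j-1}$, and $\delta_j\to0$ as $n\to\infty$.

The John ellipsoid of $\mathcal W$ is a $(1,d)$-window. Applying Proposition 8 $r$ times gives a $(C\tau_r,C)$-window with probability at least $1-C/n$. Its centre has expected excess risk at most $C\tau_r+C/n$, and $\tau_r=M^{-\beta_r}$. ∎

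### 4.2 Lower bound

The hard losses are sums of hinges supported on small boundary caps. Feldman (2016) used caps of this kind to make empirical risk minimisation fail.

**Proof of the lower bound in Theorem 6.** If $\beta_r>1/2$, the term $n^{-1/2}$ dominates. So assume that $\theta^r\ge1/2$. Let
$$\mathcal W=\{x=(u,y)\in\mathbb R^{d-1}\times\mathbb R:\ \|u\|^2\le y\le1\}.$$
For $z\in\mathbb R^{d-1}$, define the affine function
$$\Lambda_z(x)=y-2z\cdot u+\|z\|^2.$$
On $\mathcal W$ we have $\Lambda_z(x)\ge\|u-z\|^2$, with equality when $y=\|u\|^2$. Up to a term that does not depend on $x$, the function $\Lambda_z$ is affine in $z$.

*The tree.* Let $M=C_1nb$, with $C_1$ large, and $\rho_j=M^{\theta^j-1}$. Use the construction of Section 3.2 with
$$q=d-1,\qquad\Gamma=2\sqrt d,\qquad s_j=\sqrt{\rho_j/d},\qquad p_j=2^{2-j}\rho_j\quad(j\ge1).$$
For $C_1$ large, $s_j\le s_{j-1}/2$ and $p_j\le1/2$. By (2),
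$$Y_j\ge c\,(\rho_{j-1}/\rho_j)^{(d-1)/2}=c\,M^{\theta^j}.$$
Hence $p_j/Y_j\le C/M$, and $Y_jY_{j+1}\ge cM^{2\theta^r}\ge cM$ for $j<r$. So (1) holds once $C_1$ is large enough.

*The losses.* A machine observing $Z$ holds
$$f(x)=\frac1{r+4}\Bigg(\Lambda_{s_0Z_{v_0}}(x)+\sum_{j=1}^r\ \sum_{\substack{v\text{ of depth }j\\Z_v\text{ not blank}}}\Big(1-\frac{\Lambda_{c_v-s_jZ_v}(x)}{4\rho_j}\Big)_+\Bigg).$$
This function is convex, and the first term in the bracket lies in $[0,4]$. The hinge at $v$ lies in $[0,1]$ and vanishes unless $\|u-c_v\|<3\sqrt{\rho_j}$. By (G2), centres of depth $j$ are at least $8\sqrt{\rho_j}$ apart. So at most one hinge per depth is positive at any point, and $f$ takes values in $[0,1]$.

*The risk.* Let $x^\dagger=(c_{r+1},\|c_{r+1}\|^2)\in\mathcal W$. By (G1) and (G2), every hinge off the path vanishes at $x^\dagger$, and every hinge on the path has a non-negative argument there.

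Drop the hinges off the path, and remove the positive part from those on it. This gives a lower bound on $f$ that is exact at $x^\dagger$. Taking expectations and using $p_j/(4\rho_j)=2^{-j}$, we obtain
$$(r+4)F\ \ge\ \Lambda_{c_1}-\sum_{j=1}^r2^{-j}\Lambda_{c_j-s_j\xi_{j+1}}+\text{const}\ =\ 2^{-r}\Lambda_{c_{r+1}}+\text{const},$$
with equality at $x^\dagger$. The last identity follows by telescoping, since $2\Lambda_{c_j}-\Lambda_{c_j-s_j\xi_{j+1}}=\Lambda_{c_{j+1}}+\text{const}$.

As $\Lambda_{c_{r+1}}(x^\dagger)=0$, we conclude that
$$F(x)-F^\star\ge\frac{2^{-r}}{r+4}\,\|u-c_{r+1}\|^2.$$
By (G3), the excess risk averaged over the path is at least $cs_r^2\ge c(nb)^{-\beta_r}$. ∎

## 5 Bounds for Lipschitz losses

If $f$ is $1$-Lipschitz on $\mathbb B$, then $(f-f(0)+1)/2$ takes values in $[0,1]$. Hence $\mathcal R_r^{\rm Lip}\le2\mathcal R_r^{\rm bd}$, and the upper bound of Theorem 6 applies. For a single round one can do better, by using a chain for the whole epigraph.

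**Theorem 9.** *Fix $d\ge3$ and $r\ge1$. For all $n\ge2$ and $b\ge1$,*
$$\mathcal R^{\rm Lip}_r(n,b)\ge c\Big(n^{-1/2}+(nb)^{-2r/d}\Big).$$
*For $b\ge C\log n$,*
$$\mathcal R^{\rm Lip}_1(n,b)\le C\log^3n\,\Big(n^{-1/2}+(nb)^{-2/d}\Big).$$

**Proof.** *Upper bound.* We may assume that every loss satisfies $f(0)=0$. Let
$$\delta=\max\big\{n^{-1/2},(L^3/(nb))^{2/d}\big\},$$
let $K$ satisfy $2^{-K}\le\delta<2^{1-K}$, and let $\mathcal X$ be a $\delta$-net of $\mathbb B$ with at most $n^C$ points. Each machine builds a chain of depth $K$ for
$$S=\{(x,y):x\in\mathbb B,\ f(x)\le y\le1\}\subset\mathbb R^{d+1},$$
with $R=2$. For a cell $Q$, set $a_Q(x)=\int_{-1}^1\mathbf 1_Q(x,y)\,dy$.

For $x\in\mathbb B$ and $|y|\le1$, the point $(x,y)$ lies outside $S$ exactly when $y<f(x)$. In that case its distance from $S$ is at least $(f(x)-y)/\sqrt2$, because $f$ is $1$-Lipschitz. Definition 1 then gives
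$$\sum_{Q\text{ of level }k}a_Q(x)\le C2^{-k},\qquad\Big|f(x)+1-\sum_Qa_Q(x)\Big|\le C\delta.$$

Apply Lemma 3 with $q=d+1$ and $h_k=C2^{-k}$. Since $\nu_k\le\nu_K\le C$, the error at level $k$ is at most $C2^{-k}\sqrt{\nu_k}$. This expression is geometric in $k$, so it is at most $C(\sqrt{\nu_0}+\delta)\le C(L/\sqrt n+\delta)$.

By Hoeffding's inequality, $\frac1n\sum_if_i$ is within $C\sqrt{L/n}$ of $F$ on $\mathcal X$, with probability at least $1-1/n$. So $\sum_k\hat\mu_k-1$ is within $CL(L/\sqrt n+\delta)$ of $F$ on $\mathcal X$, with probability at least $1-2/n$. Its minimiser over $\mathcal X$ has the stated excess risk.

*Lower bound.* Use the construction of Section 3.2 with
$$q=d,\qquad p_j=\tfrac12\quad(j\ge1),\qquad s_j=M^{-j/d}/\sqrt d,\qquad M=C_1nb.$$
The constant $\Gamma$ is fixed below, independently of $M$. By (2) we have $Y_j\ge cM$, so (1) holds for $C_1$ large.

Let $\zeta$ be a smooth function equal to $1$ on $\mathbb B$ and to $0$ outside $\frac32\mathbb B$. Define
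$$f(x)=\|x\|^2-2s_0Z_{v_0}\cdot x-4\sum_{j=1}^r\ \sum_{\substack{v\text{ of depth }j\\Z_v\text{ not blank}}}s_jZ_v\cdot(x-c_v)\ \zeta\Big(\frac{x-c_v}{\Gamma s_j}\Big).$$
By (G2), terms of the same depth have disjoint supports. Each has a Hessian of norm at most $C/\Gamma$. Taking $\Gamma$ large, we get $I\preceq\nabla^2f\preceq3I$. Moreover, $f$ is $C$-Lipschitz on $\mathbb B$.

The terms off the path have mean zero. By (G1), the cut-offs on the path equal $1$ near $c_{r+1}\in\mathbb B$. Therefore
$$\nabla F(c_{r+1})=2c_{r+1}-2\sum_{j=0}^rs_j\xi_{j+1}=0,$$
and $F(x)-F^\star\ge\|x-c_{r+1}\|^2/2$. After dividing the losses by $C$, fact (G3) gives an excess risk of at least $cs_r^2\ge c(nb)^{-2r/d}$. ∎

## 6 Comparison of bounded and Lipschitz losses

Let $b\ge C\log n$ be polylogarithmic in $n$. We say that a protocol attains the centralised rate if its excess risk is $n^{-1/2}$ up to a polylogarithmic factor. Theorems 6 and 9 give the following.

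**Corollary 10.** *For bounded convex losses, the least number of rounds that attains the centralised rate is*
$$r^\star(d)=\left\lceil\frac{\log2}{\log\frac{d+1}{d-1}}\right\rceil.$$
*For Lipschitz convex losses it lies between $\lceil d/4\rceil$ and $r^\star(d)$, and it equals $1$ exactly when $d\le4$.*

| $d$ | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|
| Bounded losses | 1 | 2 | 2 | 3 | 4 | 35 |
| Lipschitz losses | 1 | 1 | 2 | 2–3 | 3–4 | 25–35 |

The two classes already differ after one round, where the exponents are $2/(d+1)$ and $2/d$. For bounded losses, improving the accuracy from $t$ to $\delta t$ costs about $\delta^{-(d-1)/2}/(\delta t)$ bits in total. The numerator counts the boundary caps that may contain the minimiser. The denominator is the fraction of machines that carry information about the correct cap. This fraction decreases as the accuracy improves, which is why each round adds less to $\beta_r$ than the previous one.

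## 7 Conclusion

We determined, up to logarithmic factors, the trade-off between rounds, message length and excess risk for bounded convex losses in fixed dimension. We also obtained the optimal one-round rate for Lipschitz convex losses. For both classes, $\Theta(d)$ rounds of short messages are necessary and sufficient for the centralised rate.

The exact exponent for Lipschitz losses and $r\ge2$ remains open in general. We have not optimised the logarithmic factors, the dependence of the constants on $d$, or the computation carried out by the machines.

## Appendix A. Omitted proofs of Section 3

### A.1 Proof of Lemma 2

Let $\phi=\operatorname{dist}(\cdot,S)$, which is convex and $1$-Lipschitz. For $x\notin S$, define the symmetric convex body
$$A(x)=\{u:\ \phi(x+u)\le2\phi(x),\ \phi(x-u)\le2\phi(x)\}.$$
It contains $\phi(x)\mathbb B$, and it lies in $6R\mathbb B$ if $x\in R\mathbb B$. Convexity gives
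$$|\phi(x+u)-\phi(x)|\le\lambda\phi(x)\qquad\text{for }u\in\lambda A(x),\ \lambda\in[0,1].\tag{4}$$

**Step 1: nearby bodies are comparable.** Let $x'\in x+\frac14A(x)$ and $u\in\frac14A(x)$. By (4), $\phi(x'\pm u)\le\frac32\phi(x)\le2\phi(x')$. So $\frac14A(x)\subseteq A(x')$.

If moreover $x'\in x+\frac1{16}A(x)$, then $x\in x'+\frac14A(x')$, and so also $\frac14A(x')\subseteq A(x)$. Passing through a common point, we obtain
$$\big(x+\tfrac1{16}A(x)\big)\cap\big(x'+\tfrac1{16}A(x')\big)\ne\emptyset\quad\Longrightarrow\quad\tfrac1{16}A(x)\subseteq A(x')\subseteq16A(x).\tag{5}$$

**Step 2: the cells.** Let $a=1/(1088\sqrt q)$ and $\Omega=\{x\in R\mathbb B:\phi(x)\ge2^{-K}\}$. Choose a maximal family of points $x_j\in\Omega$ whose *cores* $x_j+aA_j$ are disjoint, where $A_j=A(x_j)$. The family is finite. By maximality and (5), the sets $x_j+17aA_j$ cover $\Omega$.

Let $J_j$ be a centred ellipsoid with $J_j\subseteq A_j\subseteq\sqrt q\,J_j$. It contains a ball of radius $2^{-K}/\sqrt q$. Round the centre and the matrix of $x_j+\frac1{32}J_j$ to precision $c2^{-K}$. This gives an ellipsoid $T_j$, described by $C(K+1)$ bits, with
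$$x_j+17aA_j\subseteq x_j+\tfrac1{64}J_j\subseteq T_j\subseteq x_j+\tfrac1{16}A_j.$$

If $T_i$ meets $T_j$, then (5) shows that the core of $x_i$ lies in $x_j+3A_j$ and has volume at least $(a/16)^q\operatorname{vol}(A_j)$. So $T_j$ meets at most $C$ of the other ellipsoids. The disjoint cells
$$Q_j=T_j\setminus\bigcup_{i<j}T_i$$
can thus be described with $C(K+1)$ bits each, and they cover $\Omega$.

Give $Q_j$ the least level $k\ge0$ such that $\phi(x_j)\ge2^{-k-1}$. By (4), $\frac{15}{16}\phi(x_j)\le\phi\le\frac{17}{16}\phi(x_j)$ on $Q_j$. Hence the cells avoid $S$ and satisfy both conditions of Definition 1.

**Step 3: primal volumes.** Cores of level $0$ contain balls of radius $a/2$, so there are at most $C$ of them. Fix a level $k\ge1$ and let $\gamma=2^{-k}$. All sums below run over this level, on which $\gamma/2\le\phi(x_j)<\gamma$.

The cores are disjoint and lie in $\{0<\phi\le2\gamma\}$. By Steiner's formula this set has volume at most $C\gamma$. Thus
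$$\sum_j\operatorname{vol}(A_j)\le C\gamma.\tag{6}$$

**Step 4: polar volumes.** Write $x=x_j$ and $A=A_j$, and define
$$G=\{g:\ \phi(z)\ge g\cdot(z-x)\text{ for all }z\}\subseteq\mathbb B.$$
This is the $\varepsilon$-subdifferential of $\phi$ at $x$, for $\varepsilon=\phi(x)$. Its support function is $h_G(u)=\inf_{s>0}\phi(x+su)/s$ (Rockafellar, 1970, Section 23). It contains $0$ and any subgradient $g_0$ of $\phi$ at $x$.

We claim that $h_G(u)+h_G(-u)\ge\phi(x)/2$ for every $u$ on the boundary of $A$. Changing the sign of $u$ if necessary, assume that $\phi(x+u)=2\phi(x)$.

- If $g_0\cdot u\ge\phi(x)/2$, the claim follows from $0,g_0\in G$.
- Otherwise, consider the convex function $s\mapsto\phi(x+su)-s\,g_0\cdot u$. It attains its minimum $\phi(x)$ at $s=0$ and exceeds $\frac32\phi(x)$ at $s=1$. It is therefore at least $s\phi(x)/2$ for all $s>0$. So $h_G(u)\ge g_0\cdot u+\phi(x)/2$, and the claim follows from $g_0\in G$.

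The claim says that $G-G\supseteq\frac{\phi(x)}2A^\circ$. By John's theorem, $G$ contains $g_j+\frac{\phi(x)}{4q}A^\circ$ for some point $g_j$. Let $G_j=g_j+\frac{\phi(x)}{8q}A^\circ$. For $g\in G_j$ we have $g+\frac{\phi(x)}{8q}A^\circ\subseteq G$, and so
$$\phi(z)-g\cdot(z-x)\ge\frac{\gamma}{16q}\,\|z-x\|_A\qquad\text{for all }z.\tag{7}$$

Let $\Phi_g(z)=\phi(z)-g\cdot z$ and $\Sigma_g=\{\Phi_g\le\inf\Phi_g+4\gamma\}$. The set $\Sigma_g$ does not depend on $j$. For $g\in G_j$ we have $0\le\inf\Phi_g+g\cdot x\le\gamma$. If $u\in A$, then
$$\Phi_g(x+u)+g\cdot x=\phi(x+u)-g\cdot u\le\phi(x+u)+\phi(x-u)\le4\gamma.$$
If $z\in\Sigma_g$, the left-hand side of (7) is at most $5\gamma$. These two bounds give
$$x_j+A_j\subseteq\Sigma_g\subseteq x_j+80qA_j\qquad\text{whenever }g\in G_j.$$

So the core of each such $x_j$ fills a constant fraction of $\Sigma_g$. Since the cores are disjoint, each $g$ belongs to at most $C$ of the sets $G_j\subseteq\mathbb B$. Therefore
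$$\sum_j\operatorname{vol}(A_j^\circ)\le C\gamma^{-q}.\tag{8}$$

John's theorem gives $\operatorname{vol}(A_j)\operatorname{vol}(A_j^\circ)\ge c$. By Cauchy–Schwarz, (6) and (8), the number of cells of level $k$ is at most $C\sqrt{\gamma\cdot\gamma^{-q}}=C2^{k(q-1)/2}$. ∎

There are finitely many encoded families with these parameters. A machine selects the first valid one in a fixed order, which makes the chain a measurable function of $S$.

### A.2 Proof of Lemma 5

Since the path is random, we may fix all the randomness of the protocol. The inputs consistent with a transcript then form a product set $A_1\times\dots\times A_n$. We combine this property with the Hellinger distance, as is usual in such arguments (Braverman et al., 2016).

For $0\le j\le r$, let $P^j$ be the law of $Z$ with two changes: at $v_j$ we replace $\sigma_{\xi_{j+1}}$ by $\sigma_0$, and all deeper nodes are treated as being off the path. Let $P^{r+1}$ be the true law. These are product measures with a common finite support, and $P^j$ depends only on $\xi_1,\dots,\xi_j$.

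**Step 1: one machine.** Fix $1\le j<k\le r+1$ and write $Q=P^{j-1}$. Let $A$ be a set with $Q(A)>0$, and let $\mu=Q(\cdot\,|A)$. We write $D(\cdot\,|\,\cdot)$ for conditional relative entropies of $\mu$ with respect to $Q$, and set
$$D_1=D(Z_{v_{j+1}},\dots,Z_{v_r}\,|\,Z_{v_{j-1}},Z_{v_j}),\qquad D_2=D(Z_{v_j}\,|\,Z_{v_{j-1}}).$$
Here $D_1=0$ if $j=r$. We claim that
$$\frac{(P^k(A)-P^j(A))^2}{P^j(A)}\le C\,Q(A)\,(D_1+p_jD_2).\tag{9}$$

The densities factorise as
$$\frac{dP^j}{dQ}=\kappa(Z_{v_{j-1}})\,w(Z_{v_j}),\qquad\frac{dP^k}{dP^j}=\kappa'(Z_{v_j})\,\omega(Z_{v_{j+1}},\dots,Z_{v_r}).$$
The factors $\kappa$ and $\kappa'$ equal $1$ on a blank, and otherwise equal $d\sigma_{\xi_j}/d\sigma_0$ and $d\sigma_{\xi_{j+1}}/d\sigma_0$ respectively. The factor $w$ equals $2(1-p_j)$ on a blank and $2p_j$ otherwise. The factor $\omega$ has mean $1$ under $Q$. All four lie in $[0,C]$.

We have $\mathbb E_\mu[\kappa w]=P^j(A)/Q(A)$ and
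$$\frac{P^k(A)-P^j(A)}{Q(A)}=\mathbb E_\mu[\kappa w\kappa'(\omega-1)]+\mathbb E_\mu[\kappa w(\kappa'-1)].$$

In the first term, condition on $(Z_{v_{j-1}},Z_{v_j})$. By the Cauchy–Schwarz and Pinsker inequalities, its square is at most $C\,\mathbb E_\mu[\kappa w]\,D_1$.

In the second term, $w(\kappa'-1)$ has mean zero under $Q$ and is bounded in absolute value by $Cp_j$. Conditioning on $Z_{v_{j-1}}$, the same inequalities bound the square of this term by $C\,\mathbb E_\mu[\kappa]\,p_j^2D_2$. Since $w\ge2p_j$, this is at most $C\,\mathbb E_\mu[\kappa w]\,p_jD_2$. This proves (9).

**Step 2: averaging over the path.** Keep $\xi_1,\dots,\xi_{j-1}$ and $A$ fixed. Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates, and $\mathrm{KL}(\mu\|Q)=\log(1/Q(A))$. So the average of $D_2$ over $\xi_j$ is at most $\log(1/Q(A))/Y_j$.

For $j<r$, let $Z_{\ge v}$ denote the coordinates in the subtree rooted at $v$. Then $D_1\le D(Z_{\ge v_{j+1}}|Z_{v_{j-1}},Z_{v_j})$. By superadditivity and the chain rule, the average of this bound over $\xi_{j+1}$ is at most $D(Z_{\ge v_j}|Z_{v_{j-1}})/Y_{j+1}$. Averaging next over $\xi_j$ gives at most $\log(1/Q(A))/(Y_jY_{j+1})$.

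Using (1), we obtain
$$\mathbb E_{\xi_j,\dots,\xi_{r+1}}\left[\frac{(P^k(A)-P^j(A))^2}{P^j(A)}\right]\le\frac{Cc_0}{nb}\,Q(A)\log\frac1{Q(A)}.\tag{10}$$

**Step 3: one round.** Let $\Pi^k_j$ be the law of the first $j$ rounds when the inputs are i.i.d. from $P^k$. Call a transcript of $j$ rounds *good* if its sets satisfy $P^{j+1}(A_i)\ge\frac12P^j(A_i)$ for all $i$.

Consider a feasible transcript of $j-1$ rounds, with sets $A_i$. The next message $y$ of machine $i$ splits $A_i$ into sets $A_{i,y}$. For $k>j$, define
$$\chi^k=\sum_{i=1}^n\sum_y\frac{(P^k(A_{i,y})-P^j(A_{i,y}))^2}{P^j(A_{i,y})\,P^j(A_i)},$$
where empty sets are omitted. If the transcript is good, then $P^j(A_i)\ge Q(A_i)/2$.

Now draw the transcript from $\Pi^{j-1}_{j-1}$, which does not depend on $\xi_j,\dots,\xi_{r+1}$. By (10),
$$\mathbb E\big[\chi^k\mathbf 1_{\rm good}\big]\le\frac{Cc_0}{nb}\,\mathbb E\left[\sum_{i,y}\frac{Q(A_{i,y})}{Q(A_i)}\log\frac1{Q(A_{i,y})}\right]\le Cc_0.\tag{11}$$
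The last step holds because the second expectation is the average entropy of $\Pi^{j-1}_j$, which is at most $rnb$.

The quantity $\chi^k$ controls round $j$ in two ways. First, given the transcript, the messages of different machines are independent. For non-zero vectors,
$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u'\|}.$$
Apply this to the vectors $(\sqrt{P^k(A_{i,y})})_y$ and $(\sqrt{P^j(A_{i,y})})_y$, and use $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/s'$. Since the squared Hellinger distance is subadditive over products, the conditional laws of round $j$ under $P^k$ and $P^j$ are within total variation $2\sqrt{\chi^k}$.

Second, by Markov's inequality and a union bound over the machines, the conditional probability under $P^j$ that the extended transcript is not good is at most $4\chi^{j+1}$.

**Step 4: induction.** With expectations taken over the path, let
$$\alpha_j=\max_{k>j}\mathbb E\big[\mathrm{TV}(\Pi^k_j,\Pi^j_j)\big],\qquad\varepsilon_j=\mathbb E\big[\Pi^j_j(\text{not good})\big].$$
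Both vanish for $j=0$. For each $k\ge j$, replacing the law $\Pi^k_{j-1}$ of the first $j-1$ rounds by $\Pi^{j-1}_{j-1}$ costs at most $\alpha_{j-1}$ in expected total variation. So Step 3 and (11) give
$$\alpha_j\le2\alpha_{j-1}+\varepsilon_{j-1}+C\sqrt{c_0},\qquad\varepsilon_j\le\alpha_{j-1}+\varepsilon_{j-1}+Cc_0.$$
For $c_0$ small enough, $\alpha_r\le1/4$. The law $\Pi^r_r$ does not depend on $\xi_{r+1}$. Hence, under the true law $\Pi^{r+1}_r$, any guess succeeds with probability at most $1/2+\alpha_r\le3/4$. ∎

## Appendix B. Proof of Proposition 8

Choose affine coordinates in which the window is $\mathbb B$. Let
$$\mathcal V=\mathcal W\cap R\mathbb B,\qquad\mathcal X=\mathcal V\cap\tfrac{\delta}{\sqrt d}\mathbb Z^d,\qquad2^{-K}\le\delta<2^{1-K}.$$
By (3), $K\le CL$ and $|\mathcal X|\le n^C$.

The ball $(1-\delta)x^\star+\delta\mathbb B$ lies in $\mathcal V$ and contains a point $x^\circ\in\mathcal X$. By convexity,
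$$F(x^\circ)\le F^\star+2\delta t,\qquad\|x^\circ-x^\star\|\le C\delta.\tag{12}$$

**Step 1: the messages.** A machine with loss $f$ takes its minimum-norm subgradient $g$ at $0$, and sets
$$\ell(x)=f(0)+g\cdot x,\qquad D=f-\ell.$$
Since $f$ takes values in $[0,1]$ on $\mathbb B$, we have $\|g\|\le1$. So $0\le D\le1+R$ on $\mathcal V$.

The machine draws $U$ uniformly from $[0,1+R]$ and lets $S$ be the closure of $\{x\in\mathcal V:D(x)\le U\}$. This set is convex and contains $0$. The machine sends the coefficients of $\ell$ to precision $1/n$. It also follows Lemma 3 with a chain of depth $K$ for $S$, taking $a_Q=\mathbf 1_Q$ and $h_k=1$.

Write $\bar\ell=\mathbb E[\ell]$ and $\bar D=F-\bar\ell$. We have $\bar\ell(0)=F(0)\ge F^\star$, and $\bar\ell\le F\le F^\star+t$ on $\mathbb B$. Therefore
$$\|\nabla\bar\ell\|\le t,\qquad\bar D\le2t\ \text{ on }\mathbb B,\qquad\bar\ell\ge F^\star-Rt\ \text{ on }\mathcal V.\tag{13}$$

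Let $\psi_k$ be the indicator of the union of the cells of level at most $k$, with $\psi_{-1}=0$, and define
$$F_k=\bar\ell+(1+R)\,\mathbb E[\psi_k].$$
For $x\in\mathcal V$, the event $\psi_k(x)=1$ implies $U<D(x)$. So $F_{-1}\le F_0\le\dots\le F_K\le F$ on $\mathcal V$.

**Step 2: the truncation error.** Let $\lambda_k=2\sqrt d\,2^{-k}$. We claim that, if $k\le K$, $\lambda_k\le1$ and $x\in\mathcal V$, then
$$z\in\mathcal V\quad\text{and}\quad F(z)\le F_k(x)+C2^{-k}t\qquad\text{for all }z\in(1-\lambda_k)x+2^{-k}\mathbb B.\tag{14}$$

Take any $x'\in\mathcal V$ with $\|x'-x\|<2^{-k}$. We can write $z=(1-\lambda_k)x'+\lambda_kw$ with $\|w\|\le1/\sqrt d$. So $w$ lies in the convex hull of the points $\pm e_l$, and $z\in\mathcal V$. As $D$ is convex and non-negative,
$$D(x')\ge D(z)-\lambda_k\sum_{l=1}^d\big(D(e_l)+D(-e_l)\big).$$

The right-hand side does not depend on $x'$. If $U$ is smaller than it, then $\operatorname{dist}(x,S)\ge2^{-k}$, and so $\psi_k(x)=1$. Taking expectations and using (13),
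$$(1+R)\,\mathbb E[\psi_k(x)]\ge\bar D(z)-4d\lambda_kt.$$
Also $\bar\ell(z)\le\bar\ell(x)+C2^{-k}t$, by (13). Adding the two bounds proves (14).

As a consequence,
$$F_k\ge F^\star-C2^{-k}t\quad\text{on }\mathcal V,\qquad-1\le k\le K.\tag{15}$$
When $\lambda_k>1$, this follows directly from $F_k\ge\bar\ell$ and (13).

**Step 3: the sampling error.** Let $e(x)=(F_K(x)-F^\star)_+$. By (15),
$$\mathbb E[\psi_k(x)-\psi_{k-1}(x)]\le F_K(x)-F_{k-1}(x)\le e(x)+C2^{-k}t.$$

Consider the averages over the machines of $\ell(x)$, of $\psi_K(x)$, and of each $\psi_k(x)-\psi_{k-1}(x)$. By Hoeffding's inequality and (3), with probability at least $1-1/n$ they are all within $C\delta t$ of their means, for every $x\in\mathcal X$. On this event, the quantities of Lemma 3 satisfy $\mu_k(x)\le e(x)+C2^{-k}t$.

By (3), $\nu_K\le C\delta t/L^2$. The sequence $\nu_k$ grows geometrically, and $2^{-k}\nu_k$ is non-decreasing because $d\ge3$. So Lemma 3 gives, with probability at least $1-1/n$,
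$$\sum_{k=0}^K|\hat\mu_k(x)-\mu_k(x)|\le C\Big(\sqrt{\nu_Ke(x)}+(K+1)\sqrt{\nu_K\delta t}+\nu_K\Big)\le C\Big(\sqrt{e(x)\,\delta t}+\delta t\Big).$$

Let $\hat F$ be the average of the received affine functions plus $(1+R)\sum_k\hat\mu_k$. On the two events above,
$$|\hat F(x)-F_K(x)|\le\tfrac12e(x)+C\delta t\qquad\text{for all }x\in\mathcal X.$$
Combining this with (12), (15) and $F_K\le F$, we find a constant $C_2$ such that
$$\hat F(x)\ge F^\star+\tfrac12e(x)-C_2\delta t\quad\text{on }\mathcal X,\qquad\hat F(x^\circ)\le F^\star+C_2\delta t.\tag{16}$$

**Step 4: the new window.** The server forms
$$\mathcal A=\Big\{x\in\mathcal X:\ \hat F(x)\le\min_{\mathcal X}\hat F+2C_2\delta t\Big\},\qquad H=(1-\lambda_K)\operatorname{conv}(\mathcal A)+2^{-K}\mathbb B.$$
It returns the John ellipsoid $E'$ of $H$. Since $\lambda_K\le1$, the first part of (14) shows that $E'\subseteq H\subseteq\mathcal W$, whatever the messages are.

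By (16), $x^\circ\in\mathcal A$, and $e\le8C_2\delta t$ on $\mathcal A$. Then (14) and the convexity of $F$ give $F\le F^\star+C\delta t$ on $H$, and hence on $E'$.

Finally, $dE'\supseteq H$ contains the ball of radius $\delta/2$ centred at $(1-\lambda_K)x^\circ$. By (12), this centre is within $C\delta$ of $x^\star$. So $x^\star\in CE'$, and $E'$ is a $(C\delta t,C)$-window. ∎
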